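# The Hop Threshold of Superlinear Dual Descent for Network Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated dual descent solves network flow problems by scaling the dual gradient with a matrix computed from $N$-hop information. We determine, up to an additive constant, how large $N$ must be for some memoryless, time-invariant scaling of this kind to converge locally R-superlinearly on all problems over a given network. Costs have Lipschitz second derivatives with values in a fixed positive interval, and the scaling may be tailored to this interval and to the topology. Let $r$ be the least number such that every biconnected component has a node within $r$ hops of all its edges. The threshold lies between $r$ and $r+4$. It equals $r$ on 2-connected networks and is at most one on trees. With fewer than $r$ hops, superlinear convergence fails for almost all quadratic costs, even if linear time-invariant memory with locally computed coefficients is added. For fixed $N$ and large rings with $n$ nodes, the worst-case linear factor of every memoryless $N$-hop scaling exceeds $1-5(N+1)\ln n/n$.

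## I. Introduction

Dual gradient methods for network flow are easy to distribute but slow. Newton's method is fast, but it inverts a weighted Laplacian that depends on the whole network. The accelerated dual descent (ADD) family of Zargham, Ribeiro, Ozdaglar and Jadbabaie [1] lies between the two. Its member ADD-$N$ replaces the inverse by a truncated series that each node evaluates from data at most $N$ hops away. The error bound in [1] has a quadratically vanishing term and an additive floor caused by the truncation, and the final rate of ADD-$N$ is in fact linear. This paper asks whether a better use of the same information can give superlinear convergence all the way to the optimum.

We allow every scaling matrix with the information pattern of ADD-$N$. It may be nonsymmetric, discontinuous, and designed for the network at hand (Section II). One might expect the answer to depend on the diameter, as the exact Newton direction does. However, superlinear convergence in the root sense only requires the linearized iteration to be nilpotent, and a direction far from Newton's can achieve this. The deciding quantity turns out to be the largest radius $r$ of a biconnected component. At least $r$ hops are necessary and $r+4$ are sufficient, while on 2-connected networks $r$ hops are already sufficient. One hop is enough on a path of any length. Closing the path into a ring raises the requirement to $\lfloor (n-1)/2\rfloor$.

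The obstruction is algebraic. Nilpotency expresses the reciprocal of the spanning tree polynomial as a polynomial in the local gains, which is impossible if each gain misses an edge of one biconnected component (Section III). The matching constructions let a few central nodes assign the eigenvalues of each component, and decouple the components without auxiliary variables (Section IV). On rings, we also show that the linear factor must be close to one (Section V).

Related approximate Newton methods appear in [2], [3], [4]. Zhang, You and Başar [5] observe that methods based on truncated series revert to a linear rate, and obtain superlinear convergence by flooding the network in every iteration. Known lower bounds concern first-order oracles [6] or the accuracy of a single local computation [7]. They do not decide whether an iteration with local Hessian information can be nilpotent. Finite termination on acyclic structures is familiar from message passing [8] and optimal Schwarz methods [9], both of which use coefficients that summarize distant parts of the problem. Our model is an instance of control design with limited model information [10], [11], where fully actuated plants were studied and deadbeat control is available locally. To our knowledge, neither side of the present threshold was known.

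## II. The Network Optimization Problem

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected simple graph with $n\ge2$ nodes. Orient its edges arbitrarily and let $A$ be the node-edge incidence matrix. We write $M'$ for a transpose, $\mathbf e_i$ for a coordinate vector, and $d(i,j)$ for undirected distance. Given $b$ with $\mathbf 1'b=0$, the problem is

$$\text{minimize }\sum_{e\in\mathcal E}\phi_e(x^e)\qquad\text{subject to }Ax=b .$$

Constants $0<\underline w<\overline w$ are fixed throughout, and $W=[\underline w,\overline w]^{\mathcal E}$.

**Assumption 1.** Each $\phi_e:\mathbb R\to\mathbb R$ has a Lipschitz second derivative, and $\underline w\le 1/\phi_e''\le\overline w$.

Dual variables $\lambda$ determine flows $x^e(\lambda)=(\phi_e')^{-1}(\lambda^i-\lambda^j)$ on the edges $e=(i,j)$. The dual gradient and Hessian are

$$g=Ax(\lambda)-b,\qquad H(w)=A\,\mathrm{diag}(w)A',\qquad w_e=1/\phi_e''(x^e(\lambda)).$$

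For the *quadratic costs* $\phi_e(x)=x^2/(2w_e)$, the weights are constant and $g=H(w)\lambda-b$.

### A. Local Approximate Newton Methods

Given $N$, node $i$ *sees* node $j$ if $d(i,j)\le N$. It sees an edge if it sees at least one endpoint. An *$N$-hop rule* is a Borel map $P:W\to\mathbb R^{n\times n}$ such that

- $P_{ij}=0$ unless $i$ sees $j$, and
- row $i$ depends only on the weights of edges that $i$ sees.

The map itself may depend on $\mathcal G$, $\underline w$ and $\overline w$. With $g_k$ and $w_k$ evaluated at $\lambda_k$, the rule generates the iteration

$$\lambda_{k+1}=\lambda_k-P(w_k)g_k. \tag{1}$$

If $H=D-B$, where $D$ is the diagonal of $H$, then ADD-$N$ with unit step size is the $N$-hop rule $P=\sum_{l=0}^N(D^{-1}B)^lD^{-1}$.

A rule is *superlinear* if, on every problem satisfying Assumption 1, $\|g_k\|^{1/k}\to0$ whenever $\|g_0\|$ is small enough. Let $T(w)$ be the restriction of $I-H(w)P(w)$ to $\mathbf 1^\perp$, and let $\rho(w)$ be its spectral radius. We call a function *regular* if its entries are quotients of polynomials whose denominators do not vanish on $W$.

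**Lemma 1.** *A superlinear rule has $\rho\equiv0$ on $W$. Conversely, a regular rule with $\rho\equiv0$ is superlinear, and for every problem satisfying Assumption 1 there is a constant $C$ such that*

$$\|g_{k+n-1}\|\le C\|g_k\|^2\qquad\text{for all }k. \tag{2}$$

*For quadratic costs one can take $C=0$.*

**Proof.** For quadratic costs, $g_k=T(w)^kg_0$ with $g_0\in\mathbf 1^\perp$ arbitrary. This proves the first and last claims.

In general, let $w^*$ be the weights at the optimum. The dual function is strongly convex on $\mathbf 1^\perp$ and $w$ is Lipschitz in $\lambda$, so $\|w_k-w^*\|=O(\|g_k\|)$. Since $P$ is bounded and Lipschitz, Taylor's theorem gives both $\|g_{k+1}\|=O(\|g_k\|)$ and

$$g_{k+1}=T(w^*)g_k+O(\|g_k\|^2).$$

Iterating and using $T(w^*)^{n-1}=0$ gives (2), which implies superlinearity. ∎

ADD-$N$ with unit step size is never superlinear. Indeed, $T=(BD^{-1})^{N+1}$ by [1], and $BD^{-1}$ has trace $-1$ on $\mathbf 1^\perp$, so it is not nilpotent there.

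### B. The Hop Threshold

The *blocks*, or biconnected components, of $\mathcal G$ are its bridges and its maximal 2-connected subgraphs. Let $d(z,e)$ be the distance from $z$ to the nearer endpoint of $e$. For a block $\beta$, define

$$r(\beta)=\min_{z\in\mathcal N}\ \max_{e\in\beta}d(z,e),\qquad r(\mathcal G)=\max_\beta r(\beta).$$

All paths from an outside node enter $\beta$ at the same node. The minimum is therefore attained at a node of $\beta$, which we call a *center*. Let $N^*(\mathcal G)$ be the least $N$ for which a superlinear $N$-hop rule exists. Our main result is the following.

**Proposition 1.** *For every connected $\mathcal G$ and all $0<\underline w<\overline w$,*

$$r(\mathcal G)\le N^*(\mathcal G)\le r(\mathcal G)+4 .$$

*If $\mathcal G$ is 2-connected, then $N^*(\mathcal G)=r(\mathcal G)$. If $\mathcal G$ is a tree, then $N^*(\mathcal G)\le1$. The upper bounds are achieved by regular rules satisfying (2).*

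Proposition 1 follows from Lemma 1 and Propositions 2–4 below.

Nonsymmetric scalings are essential for the upper bounds. If $P$ is symmetric, then $T$ is self-adjoint in the inner product defined by $H^\dagger$, so $\rho=0$ forces $HPg=g$ on $\mathbf 1^\perp$. Take $g=\mathbf e_i-\mathbf e_j$ with $d(i,j)\ge2N+3$. Then $Pg$ vanishes at distances $N+1$ and $N+2$ from $i$. It drives no flow across a cut separating $i$ from $j$, contradicting $HPg=g$. Thus a symmetric superlinear rule requires diameter at most $2N+2$.

## III. Lower Bound

The lower bound holds for a wider class than (1). For quadratic costs, consider

$$\zeta_{k+1}=F(w)\zeta_k+K(w)b,\qquad \zeta_0=0,\qquad \lambda_k=C(w)\zeta_k, \tag{3}$$

where the state $\zeta_k$ has any fixed finite dimension. This includes momentum and warm-started linear inner iterations. An $N$-hop rule corresponds to $F=I-PH$, $K=P$ and $C=I$. In that case, row $i$ of each matrix depends only on weights that $i$ sees.

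**Proposition 2.** *Let $N<r(\mathcal G)$. Suppose each entry of $F$, $K$ and $C$ is a Borel function of the weights seen by a single node, which may differ between entries. Then for almost every $w\in W$ there is $b\in\mathbf 1^\perp$ with $\limsup_k\|g_k\|^{1/k}>0$. In particular, every $N$-hop rule has $\rho(w)>0$ almost everywhere.*

We need two preliminary results. The first replaces arbitrary local gains by semialgebraic ones. It uses the following standard facts about a semialgebraic relation $\mathcal R(\eta,a)$ between real vectors.

*Choice* [12]. For each $s$ there is a semialgebraic map $\sigma(\eta_1,\dots,\eta_s)$ that returns an $a$ satisfying all of $\mathcal R(\eta_1,a),\dots,\mathcal R(\eta_s,a)$ whenever one exists.

*Sampling* [12], [13]. The sets $Z_a=\{\eta:\mathcal R(\eta,a)\text{ fails}\}$ have finite VC dimension. Hence there is an $s$ with the following property. For every Borel probability measure $\nu$, with probability at least $1/2$, a set of $s$ independent samples meets every $Z_a$ with $\nu(Z_a)\ge1/2$.

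Approximation through finitely many fibers is a familiar use of VC dimension; see, e.g., [14]. Below, $w_S$ is the subvector of $w$ indexed by $S$.

**Lemma 2.** *Let $\mathcal F$ be a nonempty family of proper subsets of $\mathcal E$ that is closed under taking subsets. For $S\in\mathcal F$, let $f_S$ be a vector-valued Borel function of $w_S$. Suppose a semialgebraic relation among $w$ and the values $f_S(w_S)$ holds on a subset of $W$ of positive measure. Then there are semialgebraic functions $\tilde f_S(w_S)$ that satisfy the same relation on a subset of $W$ of positive measure.*

**Proof.** We use induction on $|\mathcal F|$. If $\mathcal F=\{\emptyset\}$, the only function is a constant. Otherwise, take a maximal $S\in\mathcal F$ and write $w=(u,y)$ with $u=w_S$. Let $\eta(w)$ list $w$ and the values of all functions other than $f_S$. The relation reads $\mathcal R(\eta(u,y),f_S(u))$, and it holds on a Borel set $\Omega$ of positive measure.

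Take $s$ and $\sigma$ as above. Fix $u$ whose fiber $\Omega_u$ has positive measure, and let $\nu$ be the law of $\eta(u,y)$ for $y$ uniform on $\Omega_u$. Draw $y_1,\dots,y_s$ independently and uniformly from $\Omega_u$. The relations $\mathcal R(\eta(u,y_l),a)$ have the common solution $f_S(u)$, so

$$a=\sigma\big(\eta(u,y_1),\dots,\eta(u,y_s)\big) \tag{4}$$

is also a common solution. The sample therefore misses $Z_a$, and with probability at least $1/2$ we have $\nu(Z_a)<1/2$.

By Fubini's theorem, $\mathcal R(\eta(u,y),a)$, with $a$ given by (4), holds on a set of $(u,y,y_1,\dots,y_s)$ of positive measure. Fix $y_1,\dots,y_s$ so that it holds on a set of $(u,y)$ of positive measure.

For $V\in\mathcal F\setminus\{S\}$, the value of $f_V$ at $(u,y_l)$ is now a Borel function of $w_{V\cap S}$. By maximality, $V\cap S\neq S$. Append these functions to $f_{V\cap S}$ as new components. Substituting (4) into $\mathcal R$ gives a semialgebraic relation among $w$ and functions indexed by $\mathcal F\setminus\{S\}$. By induction, these functions can be taken semialgebraic. With the new components replaced accordingly, (4) is a semialgebraic function of $u$, which we take as $\tilde f_S$. ∎

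The second result says that functions with incomplete information cannot combine to invert an irreducible polynomial.

**Lemma 3.** *Let $p\in\mathbb R[w]$ be irreducible. Let $\Phi$ be a polynomial in $w$ and in finitely many Borel functions, each of which is independent of at least one variable occurring in $p$. Then $\{w\in W:p\Phi=1\}$ has measure zero.*

**Proof.** Suppose not. Apply Lemma 2 to the family of sets that omit a variable of $p$. We may then assume that the functions are semialgebraic and that $p\Phi=1$ on a set $\Omega$ of positive measure.

Work in the ring of measurable functions on $\Omega$ modulo equality almost everywhere. It contains the field $\mathbb R(w)$, and hence the subring $\mathcal O$ of fractions whose denominators are not divisible by $p$.

A semialgebraic function of $w_S$ satisfies a nontrivial polynomial equation with coefficients in $\mathbb R[w_S]$. If $S$ omits a variable of $p$, the leading coefficient is not divisible by $p$, so it is a unit of $\mathcal O$. Each of our functions is thus integral over $\mathcal O$. Integral elements form a ring, so $\Phi=1/p$ satisfies an equation

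$$p^{-m}+c_1p^{1-m}+\dots+c_m=0,\qquad c_l\in\mathcal O .$$

Multiplying by $p^m$ gives $1\in p\,\mathcal O$, which is false. ∎

To apply Lemma 3, let $\tau(w)$ be the sum, over the spanning trees of $\mathcal G$, of the products of their edge weights. Let $\hat A$ have columns $\mathbf e_i-\mathbf e_{i+1}$ for $1\le i<n$. These form a basis of $\mathbf 1^\perp$, and the first $n-1$ rows of $\hat A$ have determinant one. By the matrix-tree theorem,

$$H=\hat A\hat H\hat A'\qquad\text{with}\qquad\det\hat H=\tau. \tag{5}$$

**Proof (Proposition 2).** Choose a block $\beta$ with $r(\beta)>N$. It is 2-connected, and every node of $\mathcal G$ fails to see one of its edges. Its spanning tree polynomial $\tau_\beta$ divides $\tau$, is homogeneous, and has degree one in each weight of $\beta$.

This polynomial is irreducible, a known fact [15] whose proof we recall. A nontrivial factorization would have homogeneous factors in complementary nonempty sets of edges $E_1,E_2$. All spanning trees of $\beta$ would then contain equally many edges of $E_1$. Take $e\in E_1$, $f\in E_2$ and a cycle through both. Extend the cycle minus $f$ to a spanning tree. Exchanging $e$ for $f$ gives a spanning tree with fewer edges of $E_1$, a contradiction.

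Now let $w$ be such that $\|g_k\|^{1/k}\to0$ for all $b\in\mathbf 1^\perp$. By (3), the series $\sum_kg_ks^k$ is a rational function of $s$. It is also entire, so it is a polynomial. By linearity in $b$, there is a single $k$ such that $g_k=0$ for all $b\in\mathbf 1^\perp$.

Write $\lambda_k=X_kb$, where $X_k=C(I+F+\dots+F^{k-1})K$. Then $HX_k\hat A=\hat A$, and (5) gives

$$\tau\,\det(\hat A'X_k\hat A)=1 .$$

By Lemma 3 with $p=\tau_\beta$, this holds only on a null set. The union of these sets over $k$ is also null. The last claim follows because $g_k=-T^kb$ for an $N$-hop rule started at zero. ∎

The proof never uses sparsity. Its conclusion persists for a dense $P$, with the entire gradient available everywhere, as long as each entry of $P$ ignores at least one weight of $\beta$.

## IV. Superlinear Local Rules

By Lemma 1, it suffices to construct regular rules with $\rho\equiv0$. We describe a rule by its step $\delta=-Pg$. We then verify that, for each fixed $w$, the recursion $g^+=g+H\delta$ reaches zero from every $g\in\mathbf 1^\perp$.

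### A. Networks with a Single Block

**Proposition 3.** *If $N\ge1$ and some node sees every edge, there is a regular $N$-hop rule with $\rho\equiv0$. This applies to every 2-connected network with $N=r(\mathcal G)$.*

The central node will assign all the eigenvalues. The other nodes must make this possible for every $w\in W$ without knowing $w$. The next lemma achieves this by combining single-input pole placement with widely separated gains, a device that goes back to Fisher and Fuller [16].

**Lemma 4.** *Let $m\ge1$ and let $\Theta(w)$ be a regular $(m-1)\times m$ matrix with rows $\theta_l'$. Suppose its leading principal minors do not vanish on $W$. Then there are constants $\epsilon_l>0$ and a regular vector $\kappa(w)$ such that $I-Z$ is nilpotent on $W$, where $Z$ has rows $\kappa',\epsilon_1\theta_1',\dots,\epsilon_{m-1}\theta_{m-1}'$.*

**Proof.** Set $\epsilon_l=\epsilon^{2l}$. For $1\le j\le m$, let $\mu_j=c_j\epsilon^{2j-1}$ with $c_j\in[1,2]$. Consider the linear system in $\xi\in\mathbb R^m$ consisting of $\xi_j=1$ and the last $m-1$ equations of $Z\xi=\mu_j\xi$. The latter can be written as

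$$\theta_l'\xi=c_j\epsilon^{2(j-l)-1}\xi_{l+1}\quad(l<j),\qquad \xi_{l+1}=c_j^{-1}\epsilon^{2(l-j)+1}\theta_l'\xi\quad(l\ge j).$$

At $\epsilon=0$ the coordinates after the $j$th vanish. The earlier ones are uniquely determined, because the leading minor of order $j-1$ is nonzero. Hence all $m$ systems are nonsingular, and their solutions $\xi^{(1)},\dots,\xi^{(m)}$ form a triangular matrix with unit diagonal. By compactness, we can fix $\epsilon\in(0,1/2)$ so that the solutions exist and are independent for all $w\in W$ and all $c_j\in[1,2]$.

Choosing $\kappa$ with $\kappa'\xi^{(j)}=\mu_j\xi^{(j)}_1$ for all $j$ gives $Z$ the eigenvalues $\mu_1,\dots,\mu_m$. For fixed $w$, these range over $m$ disjoint intervals. The image of the map from $\kappa$ to the $m$ nonleading coefficients of $\det(\mu I-Z)$ therefore has nonempty interior. This map is affine, so it is a bijection of $\mathbb R^m$. Let $\kappa(w)$ be the preimage of $(\mu-1)^m$. It is regular by Cramer's rule. ∎

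**Proof (Proposition 3).** Let $z$ see every edge. Number the nodes it sees as $1=z,2,\dots,m+1$, in order of nondecreasing distance from $z$. Let $\mathcal J$ be the set of remaining nodes. No edge joins two nodes of $\mathcal J$, and none joins $z$ to $\mathcal J$.

Let $L$ be the leading $m\times m$ submatrix of the Schur complement of $H$ obtained by eliminating $\mathcal J$. It is positive definite. Its off-diagonal entries are nonpositive, and are negative on edges of $\mathcal G$. By the numbering, each leading submatrix $L_{[l]}$ is an irreducible Stieltjes matrix, so its inverse is entrywise positive [17].

Let $\Theta$ consist of rows $2,\dots,m$ of $L$. Its leading minor of order $l-1$ equals $\pm\det L_{[l]}\cdot(L_{[l]}^{-1})_{l1}\neq0$. With $\kappa$ and $\epsilon_l$ from Lemma 4, define

$$\delta^1=-\kappa'L^{-1}(g^1,\dots,g^m)',\qquad \delta^{l+1}=-\epsilon_lg^{l+1}\quad(1\le l<m),\qquad\delta^{m+1}=0,$$

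$$\delta^j=-\Big(g^j+\sum_{i\ne j}H_{ji}\delta^i\Big)\Big/H_{jj}\qquad(j\in\mathcal J).$$

Node $z$ uses only what it sees, and every other node uses at most one hop.

After the first iteration, $g$ vanishes on $\mathcal J$ permanently. From then on, $\xi=L^{-1}(g^1,\dots,g^m)'$ obeys $\xi^+=(I-Z)\xi$ and reaches zero. At that point $g^{m+1}=0$ as well, since $\mathbf 1'g=0$. ∎

### B. General Networks

**Proposition 4.** *Every connected network has a regular $(r(\mathcal G)+4)$-hop rule with $\rho\equiv0$. Every tree has a regular one-hop rule with $\rho\equiv0$.*

Applying Proposition 3 to each block separately is not enough. The gradient at a cut node mixes the flows of several blocks, and a step at that node disturbs all of them. We must break this feedback loop without adding memory.

Fix a root node $o$. For a block $\beta$, introduce the following notation.

- The *top* $t_\beta$ is the node of $\beta$ closest to $o$, and $O_\beta$ is the set of its other nodes. The sets $O_\beta$ partition $\mathcal N\setminus\{o\}$.
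- $L_\beta$ is the weighted Laplacian of $\beta$ alone, with the row and column of $t_\beta$ deleted. It is positive definite.
- $v_\beta\in\mathbb R^{O_\beta}$ is the indicator of the neighbors of $t_\beta$, and $u_\beta=\mathbf 1-v_\beta$.

Within a block, $\perp$ refers to the inner product defined by $L_\beta$. The next lemma provides two local rules for each block, with complementary invariant subspaces.

**Lemma 5.** *For each block $\beta$ there is a subspace $U\subseteq\mathbb R^{O_\beta}$ with $\mathbf 1\in U$ and $u_\beta\in U^\perp$, and there are regular $(r(\beta)+3)$-hop matrices $P^{\rm ev},P^{\rm od}$ indexed by $O_\beta$, such that for all $w\in W$:*

1. *$I-P^{\rm ev}L_\beta$ is nilpotent and maps $U$ into itself;*
2. *$I-P^{\rm od}L_\beta$ is nilpotent and maps $U^\perp$ into itself.*

*For a bridge $e$, both matrices equal $1/w_e$.*

**Proof.** For a bridge, take $U=\mathbb R$. Otherwise, drop the subscript $\beta$, write $r=r(\beta)$, and put $w_{ij}=0$ for nonadjacent nodes. Let $z$ be a center, so that every node of the block is within $r+1$ of $z$. Let $a$ be a neighbor of $t$ in the block that is closest to $z$. Since $(L\mathbf 1)_j=w_{jt}$, we have $u'L\mathbf 1=0$.

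*Near case, $d(t,z)\le3$.* Here $d(a,z)\le2$. Set $U=\mathrm{span}\{\mathbf 1\}$, $\bar O=O\setminus\{a\}$, and

$$P_0=\frac{\mathbf 1\mathbf e_a'}{w_{at}},\qquad s_j=\mathbf e_j-\frac{w_{jt}}{w_{at}}\mathbf e_a\quad(j\in\bar O).$$

Then $(I-P_0L)\mathbf 1=0$.

*Far case, $d(t,z)\ge4$.* Here $r\ge3$. Set $U=\mathrm{span}\{\mathbf 1,\mathbf e_z\}$, $\bar O=O\setminus\{a,z\}$, and

$$P_0=\frac{(\mathbf 1+2\mathbf e_z)\mathbf e_z'}{L_{zz}}-\frac{\mathbf e_z\mathbf e_a'}{w_{at}},\qquad s_j=\mathbf e_j-\frac{w_{jt}}{w_{at}}\mathbf e_a+\frac{w_{jz}}{L_{zz}}\mathbf e_z\quad(j\in\bar O).$$

The distance condition gives $\mathbf 1'L\mathbf e_z=v'L\mathbf e_z=L_{az}=0$, and hence $u'L\mathbf e_z=0$. The matrix $I-P_0L$ sends $\mathbf 1$ to $\mathbf 1+\mathbf e_z$ and $\mathbf e_z$ to $-(\mathbf 1+\mathbf e_z)$, so its square vanishes on $U$.

In both cases $u\in U^\perp$, the range of $P_0$ lies in $U$, and $I-P_0L$ is nilpotent on $U$. Direct substitution shows that the vectors $s_j$ lie in $U^\perp$. They are independent and form a basis of it.

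*Ordering.* Since $z$ has at least two neighbors in the block, we can choose $j_1\in\bar O$ with $d(j_1,z)\le1$. The graph induced by $O$ is connected. By Sekanina's theorem [18], the nodes of a connected graph can be listed, with any two prescribed distinct nodes first and last, so that consecutive nodes are at distance at most three. List $O$ in this way from $j_1$ to $a$. Delete $a$ and, in the far case, $z$. This leaves an ordering $j_1,\dots,j_m$ of $\bar O$.

*Nilpotency.* Let $S=[s_{j_1},\dots,s_{j_m}]$ and $M=S'LS$. Since $M$ is positive definite, Lemma 4 applies to its first $m-1$ rows. Put $Q=ZM^{-1}$. Then $I-QM$ is nilpotent, and

$$SQS'=s_{j_1}\kappa'M^{-1}S'+\sum_{l=1}^{m-1}\epsilon_l\,s_{j_{l+1}}s_{j_l}'. \tag{6}$$

Define

$$P^{\rm ev}=P_0+SQS',\qquad P^{\rm od}=P_0'+SQS'.$$

On $U$, the matrix $I-P^{\rm ev}L$ agrees with $I-P_0L$. Modulo $U$, it sends $S$ to $S(I-QM)$. This proves the first claim.

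Next, $P_0'LS=0$, so $(I-P^{\rm od}L)S=S(I-QM)$. Thus $I-P^{\rm od}L$ preserves $U^\perp$ and is nilpotent there. Its adjoint is $I-(P_0+SQ'S')L$, which agrees with $I-P_0L$ on $U$. The induced map on the quotient by $U^\perp$ is therefore nilpotent too, proving the second claim.

*Locality.* Take $N=r+3$. A node within two hops of $z$ sees every node of the block and is seen by every node of the block. This applies to $z$, to $j_1$, and in the near case to $a$. It accounts for $P_0$ and $P_0'$. It also accounts for the first term of (6), because $s_{j_1}$ is supported on these nodes.

Each $s_j$ depends only on edges incident to its support. For the other terms of (6), it therefore suffices to show that the union of the supports of $s_{j_l}$ and $s_{j_{l+1}}$ has diameter at most $r+3$. Nodes within two hops of $z$ can be ignored.

In the near case only $j_l$ and $j_{l+1}$ remain, and their distance is at most three. In the far case $a$ may also occur, but only if $j_l$ or $j_{l+1}$ is adjacent to $t$. If these two nodes were consecutive in the original list, all distances are at most five. If $z$ was deleted between them, both are within three of $z$. Should $a$ then occur, we have $d(t,z)\le4$ and hence $d(a,z)\le3$. All distances are thus at most $6\le r+3$. ∎

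The two rules are now used on alternate levels of the tree of blocks.

**Proof (Proposition 4).** Call a block $\gamma$ a *child* of $\beta$ if $t_\gamma\in O_\beta$. Blocks with top $o$ are *odd*, and every child has the opposite parity to its parent. Write $g_\beta,\delta_\beta,\lambda_\beta$ for restrictions to $O_\beta$, and let

$$\tilde g^j=g^j+\sum_{\gamma:\,t_\gamma=j}v_\gamma'g_\gamma .$$

The rule is $\delta^o=0$ and

$$\delta_\beta=\begin{cases}-P^{\rm ev}_\beta g_\beta&\text{if }\beta\text{ is even},\\[2pt] -P^{\rm od}_\beta\tilde g_\beta+v_\beta\,\delta^{t_\beta}&\text{if }\beta\text{ is odd}.\end{cases} \tag{7}$$

The value $\tilde g^j$ involves only $j$ and its neighbors. In an odd block, $\delta^{t_\beta}$ is either zero or given by the first line of (7), and only neighbors of $t_\beta$ use it. Each term therefore needs at most one hop more than the matrices of Lemma 5. This gives $r(\mathcal G)+4$ hops in general and one hop on a tree.

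Fix $w$, write $g=H\lambda$, and let $\xi_\beta=\lambda_\beta-\lambda^{t_\beta}\mathbf 1$. For $j\in O_\beta$,

$$g^j=(L_\beta\xi_\beta)^j-\sum_{\gamma:\,t_\gamma=j}\mathbf 1'L_\gamma\xi_\gamma. \tag{8}$$

Let $X_\beta=U_\beta$ for even blocks and $X_\beta=U_\beta^\perp$ for odd blocks. Suppose that $\xi_\gamma\in X_\gamma$ for every proper descendant $\gamma$ of $\beta$.

If $\beta$ is even, the sum in (8) vanishes because $\mathbf 1\in U_\gamma$. Hence $g_\beta=L_\beta\xi_\beta$. If $\beta$ is odd, this conclusion applies to each of its children, and so

$$\tilde g^j-(L_\beta\xi_\beta)^j=-\sum_{\gamma:\,t_\gamma=j}u_\gamma'L_\gamma\xi_\gamma=0,$$

because $u_\gamma\in U_\gamma^\perp$. In either case, (7) gives

$$\xi_\beta^+=(I-P_\beta L_\beta)\xi_\beta-c_\beta\,\delta^{t_\beta}, \tag{9}$$

where $(P_\beta,c_\beta)$ is $(P_\beta^{\rm ev},\mathbf 1)$ for even blocks and $(P_\beta^{\rm od},u_\beta)$ for odd blocks.

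In both cases $c_\beta\in X_\beta$, and $I-P_\beta L_\beta$ is nilpotent and preserves $X_\beta$. Under (9), the vector $\xi_\beta$ therefore enters $X_\beta$ in finitely many steps and stays there, whatever the top node does. By induction from the leaves, (9) eventually holds permanently for all blocks.

Now proceed from the root, which never moves. Once $t_\beta$ has stopped moving, (9) drives $\xi_\beta$ to zero in finitely many steps. The nodes of $O_\beta$ then stop moving too. Eventually every $\xi_\beta$ vanishes, and so does $g$. ∎

On a tree, (7) is explicit. Let $p(j)$ be the parent of $j\ne o$, and let $w_j$ be the weight of the edge between them. Then

$$\delta^j=-\frac{g^j}{w_j}\quad\text{at even depth},\qquad \delta^j=\delta^{p(j)}-\frac1{w_j}\Big(g^j+\sum_{i:\,p(i)=j}g^i\Big)\quad\text{at odd depth}.$$

Apart from the rooting, this rule uses the same information as ADD-1. It solves every problem with quadratic costs in at most $n-1$ iterations.

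## V. Convergence Rate on Rings

Proposition 2 leaves open how small a positive $\rho$ can be. On a large ring it must be close to one for some weights. The next bound places no limit on the size of the gains or on transient growth.

**Proposition 5.** *Fix $N$ and $0<\underline w<\overline w$. For all sufficiently large $n$, every $N$-hop rule on the ring with $n$ nodes has some $w\in W$ with*

$$\rho(w)>1-\frac{5(N+1)\ln n}{n}.$$

**Proof.** Number the nodes around the ring and let $\ell=\lfloor n/4\rfloor$. Choose two arcs of $\ell$ edges each, separated by two gaps of at least $\ell$ edges. Give the edges of the two arcs weights $1/x$ and $1/y$, respectively, where $x,y\in J=[1/\overline w,1/\underline w]$. Give all other edges weight $\overline w$. Then

$$\tau=\ell\,\overline w^{\,n-2\ell}(xy)^{-\ell}(x+y+c),\qquad c=\frac{n-2\ell}{\ell\,\overline w}\in[2/\overline w,\,5/\overline w]. \tag{10}$$

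By (5), $\det(I-T)=\tau\Phi$, where $\Phi=\det(\hat A'P\hat A)$.

We first show that $\Phi$ has a short separable expansion. Entry $(i,j)$ of $\hat A'P\hat A$ vanishes unless $d(i,j)\le N+1$. Cut the ring at the middle of each gap. For large $n$, this splits the rows into a group independent of $y$ and a group independent of $x$. At most $4(N+1)$ columns can have nonzero entries in both groups. In the Laplace expansion along the first group, the assignment of every other column is forced. Hence $\Phi$ is a sum of at most $R=16^{N+1}$ products of a function of $x$ and a function of $y$.

Next, suppose that $\rho\le1-\theta$ on $W$, where $\theta=5(N+1)\ln n/n$. Then

$$\det(I-T)=\exp\Big(-\sum_{k\ge1}\frac{\mathrm{tr}\,T^k}{k}\Big),\qquad \mathrm{tr}\,T^k=\mathrm{tr}(I-PH)^k-1 .$$

The last trace is a sum over closed walks with $k$ steps, each of length at most $N+1$. A term can involve both $x$ and $y$ only if $\ell\le k(N+1)/2+2N$. For $\ell>4N$ and $k\le k_0=\lfloor\ell/(N+1)\rfloor$, the trace is thus a function of $x$ plus a function of $y$.

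For large $n$ we have $k_0+1\ge n/(5(N+1))$. The remaining terms of the series then sum in absolute value to at most

$$\frac{n}{k_0+1}\cdot\frac{e^{-\theta(k_0+1)}}{\theta}\le\frac1{\ln n}.$$

Consequently $\det(I-T)=f_1(x)f_2(y)e^{h(x,y)}$, with $f_1,f_2>0$ and $|h|\le1/\ln n$.

Together with (10), this shows that $e^{h(x,y)}/(x+y+c)$ is a sum of at most $R$ separable products. Fix distinct points $x_0,\dots,x_R\in J$, independently of $n$. The matrix with entries $e^{h(x_i,x_j)}/(x_i+x_j+c)$ must then be singular. However, the Cauchy determinant $\det[1/(x_i+x_j+c)]$ is bounded away from zero for $c\in[2/\overline w,5/\overline w]$, and $h\to0$ uniformly. This is a contradiction for large $n$. ∎

For fixed $N\ge1$ and even $n$, the bound has the right order up to the logarithm. Red-black successive overrelaxation is a one-hop rule, and Young's theory [19] gives it $\rho=1-\Theta(1/n)$ with a relaxation parameter that depends only on $n$ and $\overline w/\underline w$.

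## VI. Conclusion

For memoryless, time-invariant dual descent with the information pattern of ADD, superlinear convergence is governed by the radius of the blocks of the network. The threshold was determined exactly for 2-connected networks and within four hops in general. On a 2-connected network, no such method is superlinear unless some node sees every edge. On a network with small blocks, a constant number of hops suffices regardless of its diameter.

The constructions are existence results. For nonquadratic costs they guarantee only local convergence, and the gains from Lemma 4 may be badly conditioned. The lower bound does not cover general time-varying gains, or methods that forward or learn curvature over successive iterations, such as flooding and quasi-Newton schemes. It remains open to find the exact threshold for all networks with cut nodes and to decide whether the logarithm in Proposition 5 is necessary.
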